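# On the Size of the PL\* Region of Gradient Low-Rank Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient low-rank projection (GaLore) saves memory by keeping only a rank-$r$ part of each gradient matrix. Liu, Du, Wang and Yu (2025) explain its fast convergence through the PL\* condition on a ball of radius $R$ around the initialization. For $n$ samples, $m$ outputs and depth $l$, their theorem asks for width $\tilde\Omega(mnR^{6l+2})$ and for a lower bound on the rank. We show that sample size and radius enter the width additively, and that rank one suffices. For analytic activations and arbitrary non-parallel inputs, GaLore satisfies the PL\* condition with a width-independent constant at width $\tilde O(m+n+R^2)$. The conditioning of the data enters this width only through logarithms. For odd activations, scalar outputs and well-spread inputs, width $O(\sqrt n\log n+R^2)$ is enough for a constant of order rank over width. To our knowledge, both widths are new even for full-rank training. We prove lower bounds that match them up to logarithmic factors, and we derive linear convergence of GaLore and of its randomized variant GaRare at rank one and nearly linear width.

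## 1 Introduction

Optimizer states take up much of the memory needed to train a large language model. Low-rank adaptation (LoRA) (Hu et al., 2022) shrinks them by factorizing the weight update. GaLore (Zhao et al., 2024) leaves the weights unrestricted and projects each gradient matrix onto its leading singular vectors. GaRare (Liu et al., 2025) replaces these vectors by random ones.

To compare such methods, Liu et al. (2025) measure the region in which the PL\* condition holds. Inside this region every stationary point is a global minimum, and gradient steps contract the loss. Their theorem for GaLore gives a radius of order $(w/mn)^{1/(6l+2)}$ at width $w$. It rests on the Hessian argument of Liu et al. (2022), which keeps the tangent kernel close to its initial value. Even with a Hessian bound of order $w^{-1/2}$, that argument stops at radius $\sqrt{w/n}$. It leaves open whether the region really shrinks with the sample size, and how much rank is needed to preserve it.

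We answer both questions without bounding the change of the whole kernel. We show that each residual vector is detected by a constant fraction of the neurons, and that a perturbation of norm $R$ can disable only about $R^2$ of them.

The paper makes three contributions. First, we prove that GaLore at every rank has a PL\* region of radius $\tilde\Omega(\sqrt w)$ on arbitrary non-parallel data, once the width is nearly linear in $m+n$. Second, on well-spread data we obtain radius $c\sqrt w$ at width $O(\sqrt n\log n)$, where the number of parameters can be nearly as small as the number of samples. Finally, we give matching lower bounds and convergence guarantees for periodically refreshed projections.

## 2 Background

### 2.1 Neural Network

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, which form the columns of $X$, and labels $y_i\in\mathbb R^m$. We use $l\ge1$ hidden layers of width $w$, normalized as in Liu et al. (2022):
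$$h^0=x,\qquad z^{j+1}=\Theta^jh^j,\qquad h^j=\sigma(z^j)/\sqrt w\quad(1\le j\le l),\qquad g_\Theta[x]=z^{l+1}.$$
A subscript $i$ denotes evaluation at $x_i$, and $H^j$ has columns $h_i^j$. The initialization $\Theta_0$ has independent $\mathcal N(0,1)$ entries, and $B(\Theta_0,R)$ is the Euclidean ball in all parameters. With residuals $e_i=g_\Theta[x_i]-y_i$, the loss is $\mathcal L=\frac12\sum_i\|e_i\|^2$.

Throughout, $\xi\sim\mathcal N(0,1)$. The activation is not a polynomial, and for some $C_0\ge1$ it satisfies
$$\sup_t|\sigma^{(j)}(t)|\le C_0^j\,j!\quad(j\ge1),\qquad \mathbb E\,\sigma'(t\xi)>0\quad(t>0).\tag{1}$$
By Cauchy's estimate, the first condition holds when $\sigma'$ is bounded and holomorphic on a strip around $\mathbb R$. Thus (1) covers tanh, sigmoid, softplus, erf, GELU and SiLU. The positive constants $c,C$ depend only on $\sigma$ and $l$, and may change between occurrences. For a matrix, $\|\cdot\|$ is the spectral norm.

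### 2.2 GaLore

Let $G^j=\nabla_{\Theta^j}\mathcal L$. Given matrices $U^j$ with at most $r$ orthonormal columns, the projected step is
$$\Theta^j\leftarrow\Theta^j-\eta\,U^j(U^j)^\top G^j.\tag{2}$$
The $\mu$-PL\* condition for this step reads
$$\sum_j\|(U^j)^\top G^j\|_F^2\ge\mu\,\mathcal L(\Theta).\tag{3}$$
We say that *GaLore satisfies $\mu$-PL\** on a set if (3) holds at each of its points, with $U^j$ the leading $r$ left singular vectors of $G^j$ at that point. For frozen $U^j$, the left side of (3) is a quadratic form in the residuals, whose matrix is the *projected kernel* $\widehat K(\Theta)$. Without projection this is the tangent kernel $K(\Theta)$. We write $\lambda_0=\lambda_{\min}(K(\Theta_0))$.

## 3 Related Work

**Low-rank adaptation.** Besides GaRare, random gradient projections appear in Flora (Hao et al., 2024) and GoLore (He et al., 2025). LoRA-GA (Wang et al., 2024) aligns the initial LoRA factors with the gradient. Corollary 4.4 uses an initialization of a similar kind.

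**Theory of neural networks.** Liu et al. (2022) prove the full-rank PL\* condition at width $\tilde\Omega(nR^{6l+2})$. Banerjee et al. (2023) obtain a Hessian bound of order $w^{-1/2}$ on much larger balls, with the output layer kept near its initial value. Used to control the kernel, such a bound requires width $nR^2/\lambda_0$. For one hidden layer, the estimates of Oymak & Soltanolkotabi (2020) replace $n$ by $\|X\|^2$ in this product. They also measure conditioning through Hadamard powers of $X^\top X$, as we do. Bounding the gradient through the first hidden layer follows Nguyen & Mondelli (2020). Montanari & Zhong (2022) and Bombari et al. (2022) show that the kernel at initialization is well conditioned with nearly $n$ parameters. Theorem 4.5 gives such a bound on a ball of radius $c\sqrt w$.

**Theory of low-rank adaptation.** Liu et al. (2025) is the closest work. He et al. (2025) prove convergence to stationary points for smooth objectives, at rates that depend on the ratio of rank to dimension. Kozak et al. (2019) analyze random subspace descent with a PL inequality as an assumption.

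**Anti-concentration.** Kelley & Meka (2021, Lemma 1.6), building on Kane (2013), show that successive derivatives of a polynomial grow slowly at a Gaussian point. Lemma A.1 adapts this idea, including the use of Gaussian rotations, to sums of analytic ridge functions. Our counting of neurons follows the small-ball method (Koltchinskii & Mendelson, 2015).

## 4 Analysis

We first treat arbitrary data, then widths below the sample size, and then lower bounds. All proofs are in Appendix A.

### 4.1 Rank One Suffices on Arbitrary Data

We begin with the statement to be improved, in our notation.

**Theorem 4.1** (as stated in Theorem 4.3 of Liu et al. (2025)). *If $0<\mu<\lambda_0$, $n\le rlw$ and $w=\tilde\Omega\big(mnR^{6l+2}/(\lambda_0-\mu)^2\big)$, then with high probability GaLore satisfies $\mu$-PL\* on $B(\Theta_0,R)$.*

Its proof asserts that projection preserves the lower bound on the kernel. Theorem 4.6(c) shows that some loss is unavoidable, so we do not rely on Theorem 4.1. Our constant is expressed through a median version of the least eigenvalue of the feature kernel. For $v\in\mathbb R^n$ put
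$$F_v(\theta)=\sum_iv_i\,\sigma(\langle\theta,x_i\rangle),\qquad\theta\sim\mathcal N(0,I_d).$$
Let $\lambda_*$ be the largest $\lambda\in[0,1]$ such that $\mathbb P(F_v(\theta)^2\ge\lambda)\ge1/2$ for every unit $v$. It depends only on the inputs and the activation. We will see that it is positive whenever no two inputs are parallel.

**Theorem 4.2.** *Let $\lambda_*>0$ and $L=\log(8n/\lambda_*)$. Suppose that*
$$w\ge C\,(m+nL+R^2L^4).$$
*With probability at least $1-e^{-cw}$, the following hold for all labels.*

*(a) For every $r\ge1$, GaLore satisfies $\mu$-PL\* on $B(\Theta_0,R)$ with $\mu=c\lambda_*\min\{1,r/m\}$.*

*(b) There is a matrix $U^1$ with $m$ orthonormal columns, computed from $\Theta_0$ alone, such that $\widehat K(\Theta)\succeq c\lambda_*I$ on $B(\Theta_0,R)$ for any choice of the other $U^j$. If $m=1$ and $\sigma'>0$, one may instead take the left singular vector of the single-sample gradient $\nabla_{\Theta^1}g_{\Theta_0}[x_1]$.*

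The product $mnR^{6l+2}$ has become a sum, and part (a) needs no rank condition. For scalar outputs, a single frozen rank-one projector serves the whole ball. We next bound $\lambda_*$ by a familiar quantity.

**Proposition 4.3.** *Let $k\ge1$, and suppose that the matrix $(\langle x_i,x_{i'}\rangle^k)_{i,i'}$ has least eigenvalue $\alpha_k>0$. Choose $\kappa_k\in(0,1]$ with $\mathbb P(|\sigma^{(k)}(\xi)|<\kappa_k)\le1/8$. Then*
$$\lambda_*\ge\alpha_k\kappa_k^2\,\Lambda^{-Ck},\qquad\Lambda=k+\log\frac{8n}{\alpha_k\kappa_k}.$$

Such a $\kappa_k$ exists because $\sigma^{(k)}$ is a nonzero analytic function. If all $|\langle x_i,x_{i'}\rangle|\le\nu<1$ for $i\ne i'$, Gershgorin's theorem gives $\alpha_k\ge1/2$ for $k\ge\log(2n)/\log(1/\nu)$. Hence $\lambda_*>0$ for non-parallel inputs. Two cases are worth recording.

- **Fixed $k$ and $\alpha_k=\Omega(1)$.** Then $\lambda_*\ge1/\mathrm{polylog}(n)$. Since $\lambda_0\le C$, this is within a polylogarithmic factor of the best possible constant. The case includes strongly correlated inputs $x_i=(u_i,u_i')/\sqrt2$, where the unit vectors $u_i$ are arbitrary and the unit vectors $u_i'$ have pairwise inner products at most $n^{-\gamma}$ in absolute value, for a fixed $\gamma>0$. Indeed, Schur's product theorem gives $\alpha_k\ge2^{-k-1}$ for $k=\lceil2/\gamma\rceil$.
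- **Fixed $\nu<1$ and $\sigma=\tanh$.** Here $\sigma^{(k)}$ is a polynomial in $\tanh$ of degree $k+1$ with leading coefficient $\pm k!$. By Pólya's inequality, a monic polynomial of that degree is at most $\epsilon^{k+1}$ in absolute value on a set of length at most $4\epsilon$. As $\tanh\xi$ has bounded density, we may take $\kappa_k\ge c^k$. Thus $L=O(\log n\log\log n)$, and width $(m+n+R^2)\,\mathrm{polylog}(n)$ suffices for all such data.

The same proof applies to LoRA when one factor is aligned at initialization.

**Corollary 4.4.** *Write $\Theta^j=\Theta_0^j+B^jA^j/\sqrt w$ with inner dimension $m$. Initialize $A^j=0$, $\|B^j\|\le\sqrt w$ and $B^1=\sqrt w\,U^1$, with $U^1$ from Theorem 4.2(b). Under the conditions of that theorem, and with the same probability, $\|\nabla_{A,B}\mathcal L\|^2\ge c\lambda_*\mathcal L$ within distance $R$ of the initial factors.*

### 4.2 Square-Root Width Suffices on Well-Spread Data

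When $w<n$, the features of every hidden layer are linearly dependent, so a different argument is needed. Call the inputs *well spread* if
$$|\langle x_i,x_{i'}\rangle|\le n^{-1/4}\quad(i\ne i'),\qquad\|X_S\|\le2\quad(|S|\le\lceil\sqrt n\rceil),$$
where $X_S$ consists of the columns indexed by $S$. Independent uniform points on the sphere have this property with high probability when $d\ge C\sqrt n\log n$.

**Theorem 4.5.** *Let $\sigma$ be odd, $m=1$ and $n\ge C$, and let the inputs be well spread. If*
$$w\ge C(\sqrt n\log n+R^2),$$
*then with probability at least $1-1/n$ we have $K(\Theta)\succeq cI$ on $B(\Theta_0,R)$. On the same event, for all labels and all $1\le r\le w$, GaLore satisfies $(cr/w)$-PL\* on this ball.*

At rank one, Theorem 4.1 allows at most $lw$ samples. Theorem 4.5 allows order $w^2/\log^2w$ samples, and its radius has no logarithmic loss.

### 4.3 The Bounds Are Nearly Optimal

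**Theorem 4.6.** *Let $m=1$.*

*(a) Let $\sigma$ be odd. For any inputs and any nonzero label vector, with probability at least $1-e^{-w/6}$ the ball $B(\Theta_0,2\sqrt w)$ contains a stationary point with positive loss.*

*(b) Let $p=\max\{w,d\}$, $n\ge4(l+1)p$ and $w\ge C\log n$. With probability at least $1-e^{-cw}$, there are labels for which (3) at $\Theta_0$ forces $\mu\le Crp\log(2p)/n$, whatever the rank-$r$ projectors are.*

*(c) Let $\sigma=\tanh$ and $l=r=1$, and take two orthogonal inputs. As $w\to\infty$, all projectors satisfy $\lambda_{\min}(\widehat K(\Theta_0))\le\lambda_0-\frac12\operatorname{Var}\sigma'(\xi)+o_{\mathbb P}(1)$.*

By (a), the term $R^2$ is necessary in both theorems. Now take well-spread inputs with $d$ of order $\sqrt n\log n$, so that $\lambda_*\ge1/\mathrm{polylog}(n)$. By (b), the constant of Theorem 4.2 at rank one requires $w=\tilde\Omega(n)$. At width of order $\sqrt n\log n$, part (b) shows that the constant $r/w$ of Theorem 4.5 is optimal up to logarithms. That width is itself nearly minimal for these inputs, because $K$ is singular when $n>(l+1)pw$.

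### 4.4 Discussion

Table 1 collects the bounds. For scalar tanh networks, the full-rank method and rank-one GaLore both have PL\* radius between $c\sqrt w/L^2$ and $2\sqrt w$, on every non-parallel dataset with $w\ge CnL$. The radius therefore does not separate the two methods beyond logarithmic factors. The cost of a small rank appears in the constant, and it becomes unavoidable once $n$ is much larger than $r\max\{w,d\}$.

Table 1: Conditions for the PL\* inequality on $B(\Theta_0,R)$, up to constants.

| | Width | Rank | Constant |
|---|---|---|---|
| Theorem 4.1, as stated | $\tilde\Omega(mnR^{6l+2}/(\lambda_0-\mu)^2)$ | $r\ge n/(lw)$ | $\mu<\lambda_0$ |
| Hessian of order $w^{-1/2}$, $m=1$ | $nR^2/\lambda_0$ | full | $\lambda_0$ |
| Theorem 4.2 | $m+nL+R^2L^4$ | any | $\lambda_*\min\{1,r/m\}$ |
| Theorem 4.5 | $\sqrt n\log n+R^2$ | any | $r/w$ |

## 5 Convergence of GaLore and GaRare

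Both algorithms run (2) with full-batch gradients and choose new matrices $U^j$ every $T$ steps. GaLore takes the leading singular vectors of the current gradient. GaRare draws $r\le w$ columns with independent $\mathcal N(0,1/w)$ entries. We replace such a matrix by zero if its norm exceeds $4$, which has probability at most $e^{-2w}$.

Set $(q,\mu)=(1,\,c\lambda_*\min\{1,r/m\})$ for GaLore and $(q,\mu)=(r/w,\,c\lambda_*)$ for GaRare. Write $\mathcal L_0=\mathcal L(\Theta_0)$.

**Theorem 5.1.** *Under the conditions of Theorem 4.2, the following holds with probability at least $1-e^{-cw}$ over $\Theta_0$. Let $\delta\in(0,1)$, $\eta\le c/(n+\mathcal L_0)$ and $R\ge32\delta^{-1}\sqrt{T\mathcal L_0/\mu}$. There is an event $\mathcal A$ of probability at least $1-\delta$ over the projections on which all iterates stay in $B(\Theta_0,R)$, and*
$$\mathbb E\big[\mathcal L(\Theta_{kT})\mathbf 1_{\mathcal A}\big]\le(1-\eta q\mu/2)^k\,\mathcal L_0\qquad(k\ge0).$$
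*For GaLore the conclusion is deterministic.*

For bounded scalar labels, $\mathbb E\mathcal L_0=O(n)$. At any fixed confidence level, both methods therefore converge linearly at rank one and width $\tilde O(Tn/\lambda_*)$. The factor $r/w$ slows GaRare down but does not enter the width, because the random parts of its steps cancel.

## 6 Conclusion

The PL\* region of gradient low-rank projection has radius $\sqrt w$ up to logarithmic factors, already at rank one. This holds at nearly linear width on arbitrary non-parallel data, and at nearly square-root width on well-spread data.

**Limitations:** We treat multilayer perceptrons of fixed depth and plain gradient steps, so ReLU and Adam are not covered. For worst-case data we do not show that $\lambda_*$ is comparable to $\lambda_0$, and the power $L^4$ is not optimized. Theorem 4.5 needs an odd activation and a scalar output.

## A Details of the Proofs

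We use scalar concentration, the Gaussian Poincaré inequality, nets, symmetrization and contraction in their textbook forms (Boucheron et al., 2013; Vershynin, 2018). We also use the following facts, in which $\gamma$ is a standard Gaussian vector.

- **Hanson–Wright** (Vershynin, 2018). $\mathbb P(|\gamma^\top A\gamma-\operatorname{tr}A|>t)\le2\exp(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\})$.
- **Gaussian series** (Tropp, 2015). For matrices with at most $p$ rows and columns, $\mathbb E\|\sum\gamma_iA_i\|^2\le C\log(2p)\max\{\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|\}$.
- **Matrix Bernstein** (Tropp, 2015). For independent centered symmetric $n\times n$ matrices with $\|Y_b\|\le\kappa$, $\mathbb E\|\sum Y_b\|\le C\sqrt{\|\sum\mathbb EY_b^2\|\log 2n}+C\kappa\log2n$.
- **Hypercontractivity** (O'Donnell, 2014). A polynomial $P(\gamma)$ of degree at most $k$ satisfies $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$. By Minkowski's inequality this extends to vector-valued $P$.

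### A.1 Proofs of Section 4.1

#### A.1.1 Three Lemmas

**Lemma A.1.** *Let $L$ be any number with $L\ge\log(8n)$, and let $M=C_1L^2$ for a large constant $C_1$. For each unit $v$, with probability at least $15/16$,*
$$\|\nabla^jF_v(\theta)\|_F\le j!\,M^j\big(|F_v(\theta)|+2e^{-L}\big)\qquad\text{for all }j\ge1.$$

*Proof.* **Step 1:** Let $f$ be holomorphic near the disc $|t|\le4$ and bounded there by $e^{CL}$. We claim that for $u\ge2$,
$$\operatorname{Leb}\{t\in[-1,1]:|f'(t)|>u(|f(t)|+2e^{-L})\}\le C'L\,\frac{\log u}{u}.\tag{4}$$
By Cauchy's estimate, a Taylor polynomial $P$ of degree $k=O(L)$ satisfies $|f-P|,|f'-P'|\le e^{-L}$ on $[-1,1]$. On the set in (4) we then have $|P'|>u|P|$. Hence $\sum_s|t-a_s|^{-1}>u$ there, where the $a_s$ are the real parts of the roots of $P$. The points within $1/u$ of some $a_s$ have measure at most $2k/u$. Over the rest of $[-1,1]$, the sum has integral at most $2k\log(1+2u)$. Markov's inequality gives (4).

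**Step 2:** Write
$$\mathcal T_j(\theta)=\frac{\nabla^jF_v(\theta)}{j!}=\frac1{j!}\sum_iv_i\,\sigma^{(j)}(\langle\theta,x_i\rangle)\,x_i^{\otimes j}.$$
By (1) and Taylor expansion, $\sigma$ extends holomorphically to $|\operatorname{Im}z|<1/C_0$. On $|\operatorname{Im}z|\le1/(2C_0)$ it satisfies $|\sigma^{(j)}(z)|/j!\le C^{j+1}(1+|z|)$.

Fix $0\le j\le L$. Let $\theta'$ be an independent copy of $\theta$, and let $\zeta$ be an independent standard Gaussian tensor of order $j$. With $\beta=c/\sqrt L$, put
$$f(t)=\big\langle\zeta,\ \mathcal T_j(\theta\cos\beta t+\theta'\sin\beta t)\big\rangle.$$
The $3n$ variables $\langle\theta,x_i\rangle$, $\langle\theta',x_i\rangle$ and $\langle\zeta,x_i^{\otimes j}\rangle$ are standard Gaussians. With probability at least $1-e^{-7L}$, all of them are at most $4\sqrt L$ in absolute value. In that case, for small $c$ and $|t|\le4$, the arguments of $\sigma^{(j)}$ stay in the smaller strip and $|f(t)|\le e^{CL}$. By rotation invariance, the law of $(f(t),f'(t))$ is the same for all real $t$. Fubini's theorem and (4) yield
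$$\mathbb P\big(|f'(0)|>u(|f(0)|+2e^{-L})\big)\le e^{-7L}+CL\,\frac{\log u}{u}.\tag{5}$$

**Step 3:** Condition on $\theta$. Then $f(0)\sim\mathcal N(0,\|\mathcal T_j\|_F^2)$ and $f'(0)=\beta(j+1)\langle\zeta\otimes\theta',\mathcal T_{j+1}\rangle$. This inner product has second moment $\|\mathcal T_{j+1}\|_F^2$ and fourth moment at most $9\|\mathcal T_{j+1}\|_F^4$. By the Paley–Zygmund inequality, its absolute value is at least $\|\mathcal T_{j+1}\|_F/2$ with probability at least $1/16$. Also $|f(0)|\le3\|\mathcal T_j\|_F$ with probability at least $0.99$.

Let $E_j$ be the event $\|\mathcal T_{j+1}\|_F>M(\|\mathcal T_j\|_F+e^{-L})$. For $\theta\in E_j$, the event in (5) with $u=u_j:=\beta(j+1)M/6$ thus has conditional probability at least $1/20$. Therefore
$$\sum_{0\le j\le L}\mathbb P(E_j)\le20(L+1)e^{-7L}+C\,\frac{\log(2L)\log(C_1L)}{C_1\sqrt L}\le\frac1{16}$$
for large $C_1$. Outside these events, induction gives the lemma for $j\le L$. For $j>L$, (1) gives $\|\mathcal T_j\|_F\le\sqrt n\,C_0^j\le M^je^{-L}$, since $M\ge e^2C_0$. □

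**Lemma A.2.** *Under the conditions of Theorem 4.2, with probability at least $1-e^{-cw}$,*
$$\|H^1(\Theta)v\|^2\ge\frac{\lambda_*}{128}\|v\|^2\qquad\text{for all }v\in\mathbb R^n,\ \Theta\in B(\Theta_0,R).$$

*Proof.* Put $\tau=\sqrt{\lambda_*}\ge2e^{-L}$ and $\rho=1/(5M)$. Fix a unit $v$. Suppose that $|F_v(\theta)|\ge\tau$ and that the conclusion of Lemma A.1 holds. For $\|\Delta\|\le\rho$ the Taylor series converges, and
$$|F_v(\theta+\Delta)|\ge|F_v(\theta)|-\sum_{j\ge1}5^{-j}(|F_v(\theta)|+\tau)\ge\tau/2.\tag{6}$$
Call $\theta$ *good for $v$* if, for all $\|\Delta\|\le\rho$, we have $|F_v(\theta+\Delta)|\ge\tau/2$ and the vector $(\sigma(\langle\theta+\Delta,x_i\rangle))_i$ has norm at most $C_2\sqrt n$. Since $\sigma$ is Lipschitz, Markov's inequality gives the norm bound with probability at least $15/16$ for a large constant $C_2$. By (6), $\theta$ is good with probability at least $\frac12-\frac1{16}-\frac1{16}=\frac38$. By Hoeffding's inequality, at least $w/4$ rows of $\Theta_0^0$ are good, except with probability $e^{-w/32}$.

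Take a net of the unit sphere of $\mathbb R^n$ with mesh $\tau/(4C_2\sqrt n)$ and at most $e^{CnL}$ points. By the width condition and a union bound, every net point has at least $w/4$ good rows.

Now let $v$ be any unit vector, $v'$ its nearest net point, and $\Theta\in B(\Theta_0,R)$. At most $R^2/\rho^2\le w/8$ rows of $\Theta^0$ have moved by more than $\rho$. Hence at least $w/8$ rows $\theta_a$ of $\Theta^0$ satisfy $|F_{v'}(\theta_a)|\ge\tau/2$ and $|F_{v-v'}(\theta_a)|\le\tau/4$. Thus $\|H^1v\|^2=\frac1w\sum_aF_v(\theta_a)^2\ge\tau^2/128$. □

For the upper layers, put $W^j=\Theta^j/\sqrt w$ and $D_i^j=\operatorname{diag}\sigma'(z_i^j)$. Define
$$J_i(\Theta)=W^lD_i^l\cdots W^2D_i^2,\qquad\bar J=W_0^l\bar D^l\cdots W_0^2\bar D^2,$$
with both equal to $I_m$ when $l=1$. Here $\bar D^j=I$. If $\sigma'>0$, we also allow the choice $\bar D^j=D_1^j(\Theta_0)$ for all $j$. The chain rule gives $G^1=\sum_iJ_i^\top e_i(h_i^1)^\top$.

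**Lemma A.3.** *There is a constant $\epsilon>0$ with the following property. If $m\le\epsilon w$, $R\le\epsilon\sqrt w$ and $w\ge C\log(2n)$, then with probability at least $1-e^{-cw}$, for all $i$, all $1\le j\le l$ and all $\Theta\in B(\Theta_0,R)$,*
$$\|W^j\|\le4,\qquad c\le\|h_i^j\|\le C,\qquad s_{\min}(\bar JJ_i^\top)\ge c.$$

*Proof.* For fixed $i$, each estimate below fails with probability at most $Ce^{-cw}$. We finish with a union bound over $i$.

**Step 1:** At initialization, $\|W^j\|\le3$. Given the lower layers, the coordinates of $z_i^j$ are independent $\mathcal N(0,\|h_i^{j-1}\|^2)$ variables. Induction, Bernstein's inequality and (1) give $c\le\|h_i^j\|\le C$ and $\operatorname{tr}D_i^j\ge cw$. On at least half of the coordinates, both $z_1^j$ and $z_i^j$ are bounded by a constant. So $\operatorname{tr}(\bar D^jD_i^j)\ge cw$ for either choice of $\bar D^j$.

On the ball, $\|W^j\|\le4$, and induction over the layers gives $\|z_i^j(\Theta)-z_i^j(\Theta_0)\|\le CR$. This proves the first two claims. The third is trivial for $l=1$, so let $l\ge2$.

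**Step 2:** At initialization, $\bar JJ_i^\top=W^lY^l(W^l)^\top$, where
$$Y^2=\bar D^2D_i^2,\qquad Y^{j+1}=\bar D^{j+1}W^jY^j(W^j)^\top D_i^{j+1}.$$
We show that $\operatorname{tr}Y^l\ge cw$ by the usual Gaussian conditioning argument. For $2\le j<l$, let $P^j$ project onto the span of $h_1^j$ and $h_i^j$. Put $\tilde W^j=W^j(I-P^j)+\Xi^jP^j$, where $\Xi^j$ is an independent copy of $W^j$. Given the lower layers, $\tilde W^j$ has the law of $W^j$ and is independent of $W^jP^j$, which is all that the two forward passes use. So the $\tilde W^j$ are independent of one another and of the diagonal matrices.

Define $\tilde Y^j$ by the same recursion with $\tilde W^j$. The difference $\tilde Y^l-Y^l$ has bounded rank and norm, hence bounded trace. Given the diagonal matrices and $\tilde Y^j$, the trace of $\tilde Y^{j+1}$ is a Gaussian quadratic form with mean $\operatorname{tr}(\tilde Y^j)\operatorname{tr}(\bar D^{j+1}D_i^{j+1})/w$. Its matrix has Frobenius norm at most $C$. Hanson–Wright and induction give $\operatorname{tr}Y^l\ge c_3w$ for a constant $c_3>0$.

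The matrix $W^l$ is independent of $Y^l$. Apply Hanson–Wright to $u^\top W^lY^l(W^l)^\top u'$ for $u,u'$ in a $1/4$-net of the unit sphere of $\mathbb R^m$. Except with probability $2\cdot81^me^{-cw}$, this gives
$$\|\bar JJ_i^\top-w^{-1}\operatorname{tr}(Y^l)I_m\|\le c_3/2.$$
Thus $s_{\min}(\bar JJ_i(\Theta_0)^\top)\ge c_3/2$.

**Step 3:** Expand $J_i(\Theta)-J_i(\Theta_0)$ as a telescoping sum, keeping initial factors to the left of each difference. Terms containing $W^j-W_0^j$ have norm at most $C\epsilon$. Every other term is $W_0^lN\Delta$ times a bounded matrix. Here $N$ is bounded and independent of $W_0^l$, and $\Delta=D_i^j(\Theta)-D_i^j(\Theta_0)$.

We have $\|\Delta\|\le C$ and $\|\Delta\|_F\le C\epsilon\sqrt w$. Outside the set $S$ of its $\lfloor\epsilon w\rfloor$ largest entries, $\Delta$ is therefore bounded by $C\sqrt\epsilon$. For each fixed $S$, the Gaussian matrix bound gives
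$$\|W_0^lN_S\|\le C(\sqrt m+\sqrt{|S|}+t)/\sqrt w$$
except with probability $e^{-t^2/2}$. Taking $t=C\sqrt{\epsilon w\log(1/\epsilon)}$ covers all $S$ of this size. Hence $\|J_i(\Theta)-J_i(\Theta_0)\|\le C\sqrt{\epsilon\log(1/\epsilon)}$ on the whole ball. Since $\|\bar J\|\le C$, a small $\epsilon$ completes the proof. □

#### A.1.2 Proof of Theorem 4.2 and Corollary 4.4

Work on the events of Lemmas A.2 and A.3. For any matrix $Q$ of compatible size, applying Lemma A.2 to each row of $QG^1$ gives
$$\|QG^1\|_F^2\ge\frac{\lambda_*}{128}\sum_i\|QJ_i^\top e_i\|^2.\tag{7}$$
With $Q=\bar J$, Lemma A.3 yields $\|\bar JG^1\|_F^2\ge c\lambda_*\mathcal L$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $G^1$, padded with zeros. Since $\bar J$ has rank $m$ and bounded norm,
$$\|\bar JG^1\|_F^2\le C\sum_{a\le m}s_a^2\le C\max\{1,m/r\}\sum_{a\le r}s_a^2.$$
This proves (a).

For (b), let the columns of $U^1$ be an orthonormal basis of the row space of $\bar J$. Then $\|\bar JG^1\|_F\le C\|(U^1)^\top G^1\|_F$ for all residuals, which gives the bound on $\widehat K$. When $m=1$, the single-sample gradient is $J_1(\Theta_0)^\top(h_1^1)^\top$. Its left singular vector is proportional to $\bar J^\top$ for the second choice of $\bar D^j$.

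For the corollary, factors within distance $R\le\sqrt w$ of their initial values give $\Theta\in B(\Theta_0,2R)$, so we use the lemmas with radius $2R$. We have $\nabla_{A^1}\mathcal L=QG^1$ with $Q=(B^1)^\top/\sqrt w$, and $\|Q-(U^1)^\top\|\le R/\sqrt w$. Hence $\|QJ_i^\top e_i\|\ge(c-CR/\sqrt w)\|e_i\|$, and (7) applies. □

#### A.1.3 Proof of Proposition 4.3

The Gram matrix of the tensors $x_i^{\otimes k}$ has least eigenvalue $\alpha_k$. So for every $\theta$,
$$\|\nabla^kF_v(\theta)\|_F^2\ge\alpha_k\sum_iv_i^2\,\sigma^{(k)}(\langle\theta,x_i\rangle)^2.$$
For unit $v$, the sum of $v_i^2$ over the indices with $|\sigma^{(k)}(\langle\theta,x_i\rangle)|<\kappa_k$ has mean at most $1/8$. By Markov's inequality, the right side is at least $\alpha_k\kappa_k^2/2$ with probability at least $3/4$. Apply Lemma A.1 with $L=C_4\Lambda^2$. With probability greater than $1/2$,
$$|F_v(\theta)|\ge\frac{\kappa_k\sqrt{\alpha_k/2}}{(C_1C_4^2\Lambda^5)^k}-2e^{-C_4\Lambda^2}.$$
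We have $k\le\Lambda$, $\kappa_k\sqrt{\alpha_k}\ge e^{-\Lambda}$ and $\Lambda\ge3$. So for a large constant $C_4$, the second term is at most half of the first. Squaring proves the claim. □

### A.2 Proof of Theorem 4.5

Put $s=\lceil\sqrt n\rceil$, $N=\lfloor w/2\rfloor$ and $H=H^{l-1}$, with columns $h_i$. We pair the neurons of the last hidden layer to cancel the mean of $\sigma'$. Define the $N\times n$ matrix
$$\Psi_{b,i}=\big(\sigma'(z^l_{i,2b-1})-\sigma'(z^l_{i,2b})\big)/\sqrt w.$$
Steps 1 and 2 concern the initialization. We work on the event of Lemma A.3 whenever its norm bounds are needed.

**Step 1:** With probability at least $1-1/(2n)$, for all $j$, all $i\ne i'$ and all $|S|\le s$,
$$\|H_S^j\|\le C,\qquad\|\Psi_S\|\le C,\qquad|\langle h_i^j,h_{i'}^j\rangle|\le Cn^{-1/4}.\tag{8}$$
We argue by induction on $j$. Condition on $H^{j-1}$, and let $v$ be a unit vector supported on $S$. The coordinates of $\sqrt wH^jv$ are independent. Each is an odd, $C\|H_S^{j-1}\|$-Lipschitz function of a Gaussian vector, and so is centered and sub-Gaussian. Bernstein's inequality and a net give $\|H_S^j\|\le C\|H_S^{j-1}\|$, except with probability $e^{-w}$. Since $w\ge Cs\log n$, this covers all $S$. The same argument applies to $\Psi$, whose rows are centered by the pairing.

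The conditional mean of $\langle h_i^j,h_{i'}^j\rangle$ is a covariance of Lipschitz functions of two jointly Gaussian variables. It is at most $C|\langle h_i^{j-1},h_{i'}^{j-1}\rangle|$ in absolute value. A deviation of $n^{-1/4}$ has probability at most $2e^{-cw/\sqrt n}\le n^{-4}$. This proves (8). Splitting the columns into at most $s$ blocks also gives $\|H\|^2\le Cs$.

**Step 2:** Condition on a matrix $H$ that satisfies (8) and $c\le\|h_i\|\le C$. For each pair $b$, put
$$\Phi_b(v)=\sqrt w\sum_iv_i\Psi_{b,i}h_i,\qquad\|\Phi_b(v)\|^2=v^\top\Gamma_bv.$$
The matrices $\Gamma_b$ are independent and identically distributed, with $0\preceq\Gamma_b\preceq CsI$. Let $\Gamma=\mathbb E\Gamma_b$.

Let $\gamma_k(t)$ be the normalized Hermite coefficients of $\xi\mapsto\sigma'(t\xi)$. For $k\ge1$, the degree-$k$ Hermite component of $\Phi_b(v)$ has squared $L^2$ norm
$$2\,\Big\|\sum_iv_i\|h_i\|\,\gamma_k(\|h_i\|)\,(h_i/\|h_i\|)^{\otimes(k+1)}\Big\|_F^2.$$
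For $k\ge4$ and large $n$, (8) and Gershgorin's theorem show that the Gram matrix of these unit tensors has spectrum in $[1/2,3/2]$. Since $\sigma'$ is not a polynomial, continuity and compactness give a constant $k_0$ with $\sum_{k=4}^{k_0}\gamma_k(t)^2\ge c$ for all $t$ in the range of the $\|h_i\|$.

Let $P$ be the part of $\Phi=\Phi_b(v)$ of degree at most $k_0$. Then $\|P\|_{L^2}\ge c\|v\|$ and $\|\Phi-P\|_{L^2}\le C\|v\|$. It follows that $\Gamma\succeq cI$ and $\|\Phi\|_{L^2}\le C\|P\|_{L^2}$. By Hölder's inequality and hypercontractivity,
$$\|P\|_{L^2}^2=\mathbb E\langle\Phi,P\rangle\le3^{k_0/2}\|\Phi\|_{L^{4/3}}\|P\|_{L^2}.$$
Normalize $v^\top\Gamma v=1$ and put $Z=v^\top\Gamma_bv$. We have shown that $\mathbb EZ^{2/3}\ge c$. Since $Z^{2/3}\le\min\{Z,1\}^{1/3}(1+Z)^{2/3}$, Hölder's inequality gives $\mathbb E\min\{Z,1\}\ge c$.

Let $\chi_b$ indicate that both initial output weights of pair $b$ are at least $1$ in absolute value. It is independent of $\Gamma_b$, so $\mathbb E[\chi_b\min\{Z,1\}]\ge4c_5$ for a constant $c_5>0$. With independent random signs $\varepsilon_b$, symmetrization, contraction and matrix Bernstein give
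$$\begin{aligned}
\mathbb E\sup_{v^\top\Gamma v=1}\Big|\sum_b\big(\chi_b\min\{v^\top\Gamma_bv,1\}-\mathbb E[\chi_b\min\{v^\top\Gamma_bv,1\}]\big)\Big|
&\le4\,\mathbb E\Big\|\sum_b\varepsilon_b\Gamma^{-1/2}\Gamma_b\Gamma^{-1/2}\Big\|\\
&\le C\big(\sqrt{Ns\log n}+s\log n\big)\le c_5N.
\end{aligned}$$
The summands lie in $[0,1]$. By the bounded differences inequality, with probability at least $1-e^{-cw}$,
$$\sum_b\chi_b\min\{v^\top\Gamma_bv,1\}\ge2c_5N\qquad\text{whenever }v^\top\Gamma v=1.$$
Let $\mathcal I$ be any set obtained from $\{b:\chi_b=1\}$ by deleting at most $c_5N$ pairs. Each deletion lowers the sum by at most $1$. Write $[\cdot]_{\mathcal I}$ for the rows in $\mathcal I$, and $D_v=\operatorname{diag}(v)$. By homogeneity and $\Gamma\succeq cI$,
$$\big\|[\Psi_0D_vH_0^\top]_{\mathcal I}\big\|_F^2=\frac1w\sum_{b\in\mathcal I}v^\top\Gamma_bv\ge c\|v\|^2\qquad\text{for all }v,\tag{9}$$
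where the subscript $0$ marks initial values.

**Step 3:** Suppose that matrices $A$ and $B$ with $n$ columns satisfy $\|A_S\|_F\le a$ and $\|B_S\|\le a'$ for all $|S|\le s$. Then
$$\|AD_vB^\top\|_F\le2aa'\|v\|.\tag{10}$$
Indeed, the $s$ longest columns of $A$ contribute at most $aa'\|v\|$. Every other column has norm at most $a/\sqrt s$, and $\|B\|\le a'\sqrt s$ because $n\le s^2$. So the other columns also contribute at most $aa'\|v\|$.

Let $\Theta\in B(\Theta_0,R)$ and $\epsilon=R/\sqrt w$. For $|S|\le s$,
$$\|(H^{j+1}-H_0^{j+1})_S\|_F\le C\epsilon\|(H_0^j)_S\|+C\|(H^j-H_0^j)_S\|_F,$$
and the same bound holds for $\Psi-\Psi_0$ with $j=l-1$. By (8), both $\|(H-H_0)_S\|_F$ and $\|(\Psi-\Psi_0)_S\|_F$ are at most $C\epsilon$. In particular $\|H_S\|\le C$. Two applications of (10) give
$$\|\Psi D_vH^\top-\Psi_0D_vH_0^\top\|_F\le\|(\Psi-\Psi_0)D_vH^\top\|_F+\|(H-H_0)D_v\Psi_0^\top\|_F\le C\epsilon\|v\|.\tag{11}$$

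**Step 4:** At most $4R^2\le c_5N$ output weights have moved by more than $1/2$. Delete their pairs from $\{b:\chi_b=1\}$ to obtain $\mathcal I$. For residual vector $v$, row $a$ of $G^{l-1}$ equals $\Theta^l_a\,w^{-1/2}\sum_iv_i\sigma'(z_{i,a}^l)h_i^\top$. For the neurons of pairs in $\mathcal I$ we have $|\Theta_a^l|\ge1/2$. Using $\|u\|^2+\|u'\|^2\ge\frac12\|u-u'\|^2$, and then (9) and (11), we obtain
$$\|G^{l-1}\|_F\ge8^{-1/2}\big\|[\Psi D_vH^\top]_{\mathcal I}\big\|_F\ge(c-C\epsilon)\|v\|.$$
The width condition makes $\epsilon$ small, so $K(\Theta)\succeq cI$. Finally, $G^{l-1}$ has at most $w$ singular values. The largest $r$ of them carry at least a fraction $r/w$ of its squared Frobenius norm. □

### A.3 Proof of Theorem 4.6

**(a)** Condition on $H^{l-1}$, and put $F(\theta)=\sum_iy_i\sigma(\langle\theta,h_i^{l-1}\rangle)$. The function $\varphi(\theta)=\operatorname{sign}(F(\theta))\operatorname{dist}(\theta,F^{-1}(0))$ is odd and $1$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E\varphi^2\le1$.

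Move each row of $\Theta_0^{l-1}$ to a nearest zero of $F$, and set $\Theta^l=0$. The distance moved is a $1$-Lipschitz function of $(\Theta_0^{l-1},\Theta_0^l)$ with second moment at most $2w$. By Gaussian concentration, it exceeds $2\sqrt w$ with probability at most $e^{-(2-\sqrt2)^2w/2}\le e^{-w/6}$. At the new point, $G^j=0$ for $j<l$ because $\Theta^l=0$, and $G^l=-(H^ly)^\top=0$. The loss is $\|y\|^2/2>0$.

**(b)** At $\Theta_0$, a residual vector $v$ gives $G^j(v)=\sum_iv_i\,a_i^j(h_i^j)^\top$, where $a_i^j=\partial g_\Theta[x_i]/\partial z_i^{j+1}$. By Lemma A.3, $\|a_i^j\|,\|h_i^j\|\le C$. Put $k=\lfloor n/(4(l+1)p)\rfloor\ge1$. Let $P_j$ and $Q_j$ project onto the leading $k$ eigenvectors of $\sum_ia_i^j(a_i^j)^\top$ and $\sum_ih_i^j(h_i^j)^\top$, respectively. If the dimension is less than $k$, use the identity. All remaining eigenvalues are at most $Cn/k$.

The subspace $V=\{v:P_jG^j(v)=0,\ G^j(v)Q_j=0\text{ for all }j\}$ has dimension at least $n/2$. On $V$, the map $G^j$ agrees with $\tilde G^j=(I-P_j)G^j(I-Q_j)$. Let $\gamma_V$ be the projection onto $V$ of a standard Gaussian vector $\gamma$. Jensen's inequality and the Gaussian series bound give
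$$\mathbb E\|G^j(\gamma_V)\|^2\le\mathbb E\|\tilde G^j(\gamma)\|^2\le C(n/k)\log(2p).$$
Since $\mathbb E\|\gamma_V\|^2\ge n/2$, some nonzero $v$ satisfies $\sum_j\|G^j(v)\|^2\le C\|v\|^2\log(2p)/k$. Choose labels with this residual, and use $\|(U^j)^\top G^j\|_F^2\le r\|G^j\|^2$.

**(c)** Put $a=\mathbb E\sigma(\xi)^2$, $b=\mathbb E\sigma'(\xi)^2$ and $b'=(\mathbb E\sigma'(\xi))^2$. By the law of large numbers, the Gram matrix of $h_1^1,h_2^1$ tends to $aI$. The Gram matrix of $a_1^0,a_2^0$ tends to the matrix with diagonal entries $b$ and off-diagonal entries $b'$. As $x_1\perp x_2$, we get $\lambda_0\to a+b$. Uniformly over unit vectors $U^0$,
$$\operatorname{tr}\widehat K\le\sum_{i=1}^2\big(\|h_i^1\|^2+\langle U^0,a_i^0\rangle^2\big)\le2a+b+b'+o_{\mathbb P}(1).$$
The least eigenvalue is at most half of the trace. Projecting the first layer from the right gives the smaller trace bound $2a+b+o_{\mathbb P}(1)$. □

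### A.4 Proof of Theorem 5.1

Fix $\Theta_0$ in the events of Lemmas A.2 and A.3. Let $U$ act on each layer by $U^j$. We may assume $\eta,\mu\le1$. At a refresh inside the ball, conditionally on the past,
$$\|U\|\le4,\qquad\mathbb E\,UU^\top\preceq qI,\qquad\mathbb E\|U^\top\nabla\mathcal L\|^2\ge q\mu\mathcal L.\tag{12}$$
For GaLore this follows from Theorem 4.2(a). For GaRare, rotation invariance makes $\mathbb E\,U^j(U^j)^\top$ a multiple of the identity. By Cauchy–Schwarz, truncation removes at most a fraction $\sqrt3e^{-w}$ of its trace. The multiple therefore lies in $[q/2,q]$, and (12) follows from Theorem 4.2(a) at full rank.

**Step 1:** On the ball, every factor in the backpropagation formula is bounded by $C$ and is $C$-Lipschitz in $\Theta$, by Lemma A.3 and (1). So the Jacobian of the $n$ outputs is bounded by $C\sqrt n$ and is $C\sqrt n$-Lipschitz. If $\mathcal L(\Theta)\le\mathcal L_0$, it follows that
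$$\|\nabla\mathcal L(\Theta')-\nabla\mathcal L(\Theta)\|\le C(n+\mathcal L_0)\|\Theta'-\Theta\|$$
for $\Theta,\Theta'$ in the ball. Each step within the ball therefore lowers the loss by at least $\frac\eta2\|U^\top\nabla\mathcal L\|^2$.

Consider a period that starts in $B(\Theta_0,R/2)$. As long as the iterates stay in $B(\Theta_0,R)$, their displacement is $UV$ with $V=-\eta\sum_tU^\top\nabla\mathcal L(\Theta_t)$. By Cauchy–Schwarz, $\|V\|^2$ is at most $2T\eta$ times the decrease of the loss. The next step has length at most $C\eta\sqrt{n\mathcal L_0}\le\sqrt{\mathcal L_0}$. Since $4\sqrt{2T\mathcal L_0}+\sqrt{\mathcal L_0}\le R/2$, induction shows that the whole period stays in $B(\Theta_0,R)$.

**Step 2:** Stop the process at the first refresh outside $B(\Theta_0,R/2)$. For a period $k$ before this time, let $\ell_k=\mathcal L(\Theta_{kT})$ and $\Delta_k=\ell_k-\ell_{k+1}$. Let $d_k=UV$ be its displacement, and let $\mathbb E_k$ denote expectation given the past. If $\ell_k=0$, the iterates no longer move. Otherwise, Step 1 and (12) give
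$$\mathbb E_k\Delta_k\ge\eta q\mu\,\ell_k/2.\tag{13}$$
For every unit $u$, we have $\mathbb E_k\langle u,d_k\rangle=\mathbb E_k\langle U^\top u,V\rangle\le\sqrt{2qT\eta\,\mathbb E_k\Delta_k}$. Combining this with (13),
$$\|\mathbb E_kd_k\|\le2\sqrt{T/\mu}\ \frac{\mathbb E_k\Delta_k}{\sqrt{\ell_k}}\le4\sqrt{T/\mu}\ \mathbb E_k\big[\sqrt{\ell_k}-\sqrt{\ell_{k+1}}\big].$$
The expected sum of these norms is thus at most $4\sqrt{T\mathcal L_0/\mu}$.

The martingale with increments $d_k-\mathbb E_kd_k$ has total variance at most $\sum_k\mathbb E\|d_k\|^2\le32T\eta\mathcal L_0$. By Doob's inequality, its expected maximal norm is at most $12\sqrt{T\mathcal L_0/\mu}$. Markov's inequality bounds the probability of ever stopping by $32\sqrt{T\mathcal L_0/\mu}/R\le\delta$.

Let $\mathcal A$ be the event that the process never stops. Iterating (13) gives the stated rate. For GaLore the process is deterministic, so $\mathbb P(\mathcal A)>0$ means that $\mathcal A$ occurs. □
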